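# Identifying Hawkes Networks under Arbitrary Exogenous Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Hawkes processes are a standard tool for learning causal networks from event sequences, but a hidden common driver can imitate excitation. Existing identification results restrict that driver or the form of the kernels. We study multivariate Hawkes processes whose baseline is an unobserved positive process with an unrestricted law. We show that the event distribution determines each row of the kernel matrix up to one scalar, so the causal graph is identifiable among networks in which every type has a parent. For smooth networks of this kind, under mild nondegeneracy conditions, we give a necessary and sufficient graphical criterion for the scalar to be identifiable too. The positive results come from analytic continuation of the branching representation. The converse constructs a confounder that hides the scale of every row failing the criterion.

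## 1 Introduction

Spike trains, trades and social media posts are all streams of typed events, and in each case one wants to know which types trigger which. In a multivariate Hawkes process [4], an event of type $j$ raises the rate of type $i$ by $\phi_{ij}(t)$ after a lag $t$. When everything relevant is observed, the nonzero kernels form the Granger causality graph [1].

In practice the streams also respond to unrecorded stimuli, news or moods. This can produce large spurious estimates of excitation [3], and it has motivated models with a random baseline [8, 10]. Such a model has a causal interpretation only if the data can separate the baseline from the kernels. Means and covariances cannot [4, 8]. What the full distribution of events can separate, when the law of the baseline is unrestricted, has to our knowledge remained open.

We answer this question with three results.

1. Two models with the same event distribution have proportional kernel rows (Section 3). This needs no condition on the moments, dependence structure or stationarity of either baseline, and no parametric form for the kernels.
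2. Certain types, which we call *anchors*, fix the scale of their own row and of every row downstream of them (Section 4).
3. For smooth networks in which every type has a parent, no other row is identifiable (Section 5). For example, a nonzero smooth univariate kernel is identifiable under every confounder if and only if it vanishes at lag zero.

The appendix contains complete proofs.

### 1.1 Related work

The problem of telling contagion from heterogeneity goes back at least to Feller [2]. The closest work to ours is by Jung and Lee [8]. For a single stationary latent factor, they use third-order cumulants to prove generic local identification of the integrated kernels in dimensions two and three. They note that these cumulants do not identify kernel shapes. Our results are global, hold in every dimension, identify the shapes, and require no factor structure.

A recent preprint [15] shows, within its class of kernels, that a nontrivial stationary univariate Hawkes process is a Cox process exactly when its kernel is exponential. This compares a constant baseline with a competitor that has no excitation. We allow a random baseline and excitation on both sides. Theorem 3 shows that ambiguity then extends far beyond exponential kernels.

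Other work treats hidden network nodes [7, 14] or assumes an instrumental process [11]. Jin and Huang [7] assume a common kernel shape, rank faithfulness and conditions on latent paths. Mossel and Sridhar [12] recover the undirected graph, with finite-sample guarantees, for decreasing kernels and smooth deterministic baselines. We borrow their idea of comparing the two orders of a pair of nearly simultaneous events. Both [7] and [12] allow hidden nodes that are excited by observed ones, which our model excludes.

Our proofs use the branching representation of Hawkes and Oakes [5]. The limit in Theorem 1 is a form of identification at infinity [6], and its leftover scalar has an analogue in duration models with unobserved heterogeneity [13]. The construction in Theorem 3 uses the classical method of majorants.

## 2 Preliminaries

**Confounded Hawkes processes.** We observe $d$ event types on $[0,T)$.

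**Definition 1.** A *model* is a pair $(B,\phi)$. The kernel $\phi:[0,T]\to[0,\infty)^{d\times d}$ is bounded and right-continuous. The baseline $B$ is a random process with nonnegative, right-continuous, integrable paths, and $B_i(t)>0$ almost surely for each $i,t$. Given the whole path of $B$, the point process $N$ has intensity

$$\lambda_i(t)=B_i(t)+\sum_j\int_{[0,t)}\phi_{ij}(t-s)\,dN_j(s).$$

Two models are *equivalent* if they give $N$ the same law.

The baseline can contain log-Gaussian fields, latent factors, hidden upstream networks, and excitation left over from before time zero. The law of $N$ is what unlimited independent trajectories reveal. Primes always refer to a second, equivalent model. We write $a_i=\phi_{ii}(0)$, and $\mathcal F_t$ for the observed history on $[0,t]$.

**The graph.** There is an edge $k\to j$, and $k$ is a *parent* of $j$, if $\phi_{jk}\not\equiv0$ on $[0,T)$. Self-loops count. The edge is *instantaneous* if $\phi_{jk}(0)>0$, and its *latency* is $\inf\{t:\phi_{jk}(t)>0\}$. The set $\mathrm{An}(i)$ consists of $i$ and its ancestors.

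**Branching representation.** Put $\langle B,v\rangle=\sum_j\int_0^TB_jv_j$ and

$$(Kv)_j(s)=\sum_i\int_s^T\phi_{ij}(t-s)v_i(t)\,dt .$$

For bounded measurable $f=(f_1,\dots,f_d)\ge0$, let $v=v[f]$ be the bounded solution of the componentwise equation

$$v=1-(1-f)e^{-Kv}. \tag{1}$$

When $v\ge0$, the right side is a convex combination of $f$ and $1$. Picard iteration and Gronwall's inequality therefore give existence, uniqueness, and $\min(1,f)\le v\le\max(1,\|f\|_\infty)$.

Given $B$, the process $N$ is a Poisson collection of independent family trees [5]. Conditioning on the children of a root shows that the generating functional of a tree is $1-v$. Hence, for $0\le f\le2$,

$$\mathbb E\prod_{(j,s)\in N}\bigl(1-f_j(s)\bigr)=\mathbb E\,e^{-\langle B,v[f]\rangle}. \tag{2}$$

The values of (2) for $0\le f\le1$ determine the law of $N$.

## 3 Identifying kernel shapes and the graph

**Theorem 1.** *Let $(B,\phi)$ and $(B',\phi')$ be equivalent. Fix $i$, and label the models so that $a_i\ge a_i'$. Put $\theta=a_i'/a_i$ if $a_i>0$, and $\theta=1$ otherwise. Then*

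$$\phi'_{ij}(t)=\theta\,\phi_{ij}(t)\qquad\text{for all }j\text{ and all }t\in[0,T).$$

*In particular, if every type has a parent in both models, their directed graphs coincide.*

*Proof sketch.* The right side of (2) continues analytically to all bounded $f\ge0$. Concentrating $f$ near one time yields the Laplace transform of the hidden intensity $\lambda_i(t)$ given any observed history, up to a change of variable that depends only on $a_i$. Its decay determines the essential infimum of $\lambda_i(t)$ up to a scalar.

Observing an earlier event changes the posterior law of $B_i(t)$ but preserves its null sets. Thus a type-$j$ event at lag $\tau$ moves the essential infimum by exactly $\phi_{ij}(\tau)$. See Sections A.1 and A.2. ∎

**Remark 1.** The value $\theta=0$ can occur. Take $d=1$, a constant baseline $b$ and $\phi\equiv a>0$. By (1), $y=e^{Kv}$ solves $-\dot y=a(y-1+f)$ with $y(T)=1$. So (2) equals $(1+a\int_0^Te^{at}f(t)\,dt)^{-b/a}$. The same value arises from $\phi'=0$ and $B'(t)=a\Gamma e^{at}$, where $\Gamma\sim\mathrm{Gamma}(b/a,1)$. This is the classical mixed Poisson representation of a linear birth process [9].

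## 4 Identifying the scale of a row

**Definition 2.** A type $j$ is *free* if $a_j>0$ and $\phi_{jk}(0)=0$ for all $k\ne j$. It is an *anchor* if it has a parent and is not free.

So an anchor either has an instantaneous parent other than itself, or has a nonzero row and $a_j=0$.

We must exclude types that are merely random labels on a single stream. Let $m_j(t)=\mathbb E[\lambda_j(t)\mid\mathcal F_t]$ be the observable intensity.

**Definition 3.** A model is *regular* if $\sup_{j,t}\mathbb EB_j(t)<\infty$ and, for any distinct $j,k$ joined by an instantaneous edge, there are arbitrarily small $t>0$ at which $m_j(t)/m_k(t)$ is not almost surely constant.

For a constant baseline $b$, this only asks that $(b_j,\phi_{j\cdot})$ and $(b_k,\phi_{k\cdot})$ are not proportional near lag zero.

**Theorem 2.** *Let $(B,\phi)$ be regular, and suppose the latencies of its edges sum to less than $T$. If $\mathrm{An}(i)$ contains an anchor, then every equivalent model has $\phi'_{i\cdot}=\phi_{i\cdot}$ on $[0,T)$.*

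The competing model need not be regular. The latency condition is automatic when every nonzero kernel is positive just after lag zero.

*Proof sketch.* We probe an anchor $j$ at time $t$ while keeping a test function on the later events. The later test function multiplies the probe by the generating functional of the descendants of one type-$j$ event. For an anchor, this multiplier is observable. If $a_j=0$, it rescales an essential infimum that we already know. If $j$ has an instantaneous parent, it appears when we exchange the order of two probes.

We thereby learn the total causal effect of $j$ on every type. Rescaling a downstream row would change that effect. See Section A.3. ∎

## 5 Limits of identification

**Theorem 3.** *Let $\phi\in C^2[0,T]$. Let $S$ be a nonempty set of free types that contains all parents of its members. There are $\rho>0$ and a regular model $(B,\phi)$ with the following property. For every $\theta\in[1-\rho,1+\rho]^S$, some equivalent model has*

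$$\phi'_{k\cdot}=\theta_k\phi_{k\cdot}\quad(k\in S),\qquad \phi'_{k\cdot}=\phi_{k\cdot}\quad(k\notin S).$$

*All these baselines are piecewise constant and bounded away from zero, and their suprema have a finite exponential moment.*

*Proof sketch.* We build $B$ from rectangular pulses. Rescaling the kernel can be offset exactly by replacing each pulse with a *signed* mixture of collections of pulses. The difficulty is to make the resulting law nonnegative. We arrange the pulses recursively, attaching a geometric series $U=1+V+V^2+\cdots$ to both ends of each pulse. Since $UV\preceq U$, this series absorbs every signed correction dominated by a small multiple of $V$. A fixed-point argument makes $V$ dominate all the corrections at once. See Section A.4. ∎

Call row $i$ of $\phi$ *identifiable* if, for every regular model $(B,\phi)$, all equivalent models have that same row.

**Corollary 1.** *Let $\phi\in C^2[0,T]$.*

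*(a) Suppose every type has a parent and the latencies sum to less than $T$. Then row $i$ is identifiable if and only if $\mathrm{An}(i)$ contains an anchor.*

*(b) Suppose every edge is instantaneous, as holds for exponential, power-law and all other nonincreasing kernels. Then row $i$ is identifiable if and only if $i$ has a parent other than itself.*

*Proof.* Theorem 2 gives sufficiency in both cases. In (a), every type that is not an anchor is free, so Theorem 3 with $S=\mathrm{An}(i)$ gives necessity. In (b), use Theorem 3 with $S=\{i\}$ if $i$ is its own only parent. If $i$ has no parent, use Remark 1 and Lemma 4 below. ∎

**Remark 2.** For $d=1$, Theorems 1 and 3 show that a nonzero $C^2$ kernel is determined under every confounder exactly when $\phi(0)=0$. Thus a confounder can hide the branching ratio of a power-law kernel, although it cannot alter its exponent.

Regularity cannot be dropped from Theorem 2. Label the events of such a univariate example by fair coin flips. Both resulting types are anchors, yet their scale is ambiguous.

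## 6 Conclusion and Discussion

An exogenous confounder can change each row of a Hawkes kernel only by a scalar, and Corollary 1 says exactly when it can do so. For the usual decaying kernels in a regular model, every cross-excitation kernel that is present is identified, including its magnitude.

These results concern the population law, and we give no sample complexity bound. Essential infima can depend on very rare events, so rates will need quantitative assumptions. The criterion also leaves one case undecided: a type $i$ for which $\mathrm{An}(i)$ contains no anchor but does contain another type with no parents, acting through non-instantaneous edges. Theorem 1 still applies there. Inhibition and feedback into the confounder are further open directions.

## A Appendix

### A.1 Observable functionals of the hidden intensity

Fix $t\in[0,T)$ and $\mathcal E\in\mathcal F_t$. For $u\ge t$, let

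$$\lambda^t_i(u)=B_i(u)+\sum_j\int_{[0,t]}\phi_{ij}(u-s)\,dN_j(s).$$

This function is right-continuous, and $\lambda^t_i(t)=\lambda_i(t)$ almost surely. Given $B$ and $\mathcal F_t$, the events after $t$ form a Hawkes process with baseline $\lambda^t$. Define

$$\Xi(f)=\mathbf 1_{\mathcal E}\exp\Bigl(-\sum_i\int_t^T\lambda_i^t(u)\,v[f]_i(u)\,du\Bigr).$$

**Lemma 1.** *For every bounded measurable $f\ge0$, equivalent models have the same value of $\mathbb E\,\Xi(f)$.*

*Proof.* Put $f^s=1-s(1-f)$ for $s\in[0,1]$. For small $s$ we have $0\le f^s\le2$. The conditional version of (2) then expresses $\mathbb E\,\Xi(f^s)$ through the law of $N$.

On bounded complex measurable functions, the map $(s,v)\mapsto v-1+s(1-f)e^{-Kv}$ is holomorphic. Its derivative in $v$ is the identity minus a Volterra operator with bounded kernel, so it is invertible. By the implicit function theorem and uniqueness in (1), the map $s\mapsto v[f^s]$ extends holomorphically near each $s_0\in[0,1]$.

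If $s_0<1$, then $v[f^{s_0}]\ge1-s_0>0$, so the extension has positive real part near $s_0$. There $\Xi(f^s)$ is holomorphic and bounded by one, and hence its expectation is holomorphic. The two expectations are thus real-analytic on $[0,1)$ and agree for small $s$, so they agree on $[0,1)$. Bounded convergence gives equality at $s=1$. ∎

Write $\ell_a(x)=a^{-1}\log(1+ax)$ for $a>0$, and $\ell_0(x)=x$. This is the inverse of $p\mapsto\int_0^pe^{au}du$.

**Lemma 2.** *Let $0\le f\le1$ and $c_j=\exp(-(Kv[f])_j(t))$. For types $j,k$ and $x,y\ge0$, set*

$$p_1=\ell_{a_j}(c_jx),\qquad p_2=\ell_{a_k}\bigl(c_ky\,e^{-\phi_{jk}(0)p_1}\bigr).$$

*Then equivalent models have the same value of*

$$Q_{jk}(x,y)=\mathbb E\bigl[\Xi(f)\,e^{-p_1\lambda_j(t)-p_2\lambda_k(t)}\bigr].$$

*Proof.* Define $f^\delta$ to equal $f$ from time $t+2\delta$ onward, $x/\delta$ for type $j$ on $[t+\delta,t+2\delta)$, $y/\delta$ for type $k$ on $[t,t+\delta)$, and zero elsewhere. Let $v^\delta=v[f^\delta]$.

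Equation (1) runs backward in time, so $v^\delta=v[f]$ from $t+2\delta$ onward. On the two short windows,

$$0\le v^\delta-f^\delta e^{-Kv^\delta}\le1.$$

The mass of $v^\delta$ on these windows is therefore bounded. In each window, the unprobed types carry mass $O(\delta)$.

On the later window, put $P(s)=\int_s^{t+2\delta}v_j^\delta$. The function $Kv[f]$ is continuous, being a convolution of bounded functions, and $\phi$ is right-continuous at zero. Hence, uniformly on this window,

$$(Kv^\delta)_j(s)=-\log c_j+a_jP(s)+o(1).$$

It follows that $-\dot Pe^{a_jP}=(c_jx/\delta)(1+o(1))+O(1)$. Integrating gives $P(t+\delta)\to p_1$.

On the earlier window, put $\tilde P(s)=\int_s^{t+\delta}v^\delta_k$. Now

$$(Kv^\delta)_k(s)=-\log c_k+\phi_{jk}(0)p_1+a_k\tilde P(s)+o(1),$$

and the same integration gives $\tilde P(t)\to p_2$.

Right-continuity of $\lambda^t$ gives $\Xi(f^\delta)\to\Xi(f)e^{-p_1\lambda_j(t)-p_2\lambda_k(t)}$ almost surely. Apply Lemma 1 and bounded convergence. ∎

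### A.2 Proportional rows: proof of Theorem 1

For $\mathbb P(\mathcal E)>0$, let $\underline\lambda_i(\mathcal E)$ be the essential infimum of $\lambda_i(t)$ on $\mathcal E$. Since $0<\Xi(f)\le1$ on $\mathcal E$,

$$-p^{-1}\log\mathbb E\bigl[\Xi(f)e^{-p\lambda_i(t)}\bigr]\longrightarrow\underline\lambda_i(\mathcal E)\qquad(p\to\infty). \tag{3}$$

Apply Lemma 2 to type $i$ with $f=0$ and $y=0$. As $x\to\infty$, the ratio $\ell_{a_i}(x)/\ell_{a_i'}(x)$ tends to $\theta$. So (3) yields

$$\underline\lambda_i'(\mathcal E)=\theta\,\underline\lambda_i(\mathcal E). \tag{4}$$

Fix $j$, a lag $0\le\tau<t<T$, and $0<\delta<t-\tau$. Let $\mathcal E_0$ be the event that $[0,t]$ contains no points. Let $\mathcal E_1$ be the event that it contains exactly one point, which has type $j$ and lies in $[t-\tau-\delta,t-\tau]$.

Almost surely $B$ is integrable and $B_j$ has positive integral over this interval. So $\mathbb P(\mathcal E_0\mid B)$ and $\mathbb P(\mathcal E_1\mid B)$ are almost surely positive, and conditioning on either event preserves the essential infimum of $B_i(t)$. Therefore

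$$\inf_{[\tau,\tau+\delta]}\phi_{ij}\le\underline\lambda_i(\mathcal E_1)-\underline\lambda_i(\mathcal E_0)\le\sup_{[\tau,\tau+\delta]}\phi_{ij}. \tag{5}$$

The same holds in the primed model. Combining this with (4) and letting $\delta\downarrow0$ gives $\phi'_{ij}(\tau)=\theta\phi_{ij}(\tau)$. ∎

### A.3 Anchors: proof of Theorem 2

Let $j\in\mathrm{An}(i)$ be an anchor. Take a simple path from $j$ to $i$, empty if $j=i$, and let $\tau_*$ be its total latency. We first show that row $j$ is the same in both models, and that there is $t<T-\tau_*$ such that

$$c_j=c_j'\quad\text{for }f=sf^0,\text{ for each }0\le f^0\le1\text{ and all sufficiently small }s\ge0. \tag{6}$$

**Case 1: $a_j=0$.** If $a_j'>0$, Theorem 1 with the models exchanged would make row $j$ of $\phi$ zero. So $a'_j=0$ and the rows agree.

Choose an edge $k\to j$. It is not on the chosen path, so the latency condition provides $\tau<t<T-\tau_*$ with $\phi_{jk}(\tau)>0$. By (4) and (5), some $\mathcal E$ has $\underline\lambda_j(\mathcal E)=\underline\lambda'_j(\mathcal E)>0$.

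In Lemma 2 we now have $p_1=c_jx$. Taking $y=0$ and $x\to\infty$, equation (3) gives $c_j\underline\lambda_j(\mathcal E)=c'_j\underline\lambda'_j(\mathcal E)$. This proves (6).

**Case 2: $\phi_{jk}(0)>0$ for some $k\ne j$.** Choose $t<T-\tau_*$ at which $m_j(t)/m_k(t)$ is not almost surely constant. Put

$$\mu_j(\mathcal E)=c_j\,\mathbb E[\Xi(f)\lambda_j(t)],$$

and define $\mu_k$ likewise. Regularity and boundedness of $\phi$ make these finite. By monotone convergence, $\mu_j(\mathcal E)$ is minus the right derivative of $Q_{jk}(x,0)$ at zero. So it has the same finite value in the primed model, as does $\mu_k(\mathcal E)$.

The exponents in $Q_{jk}(x,x)$ and $Q_{kj}(x,x)$ differ by

$$x^2c_jc_k\bigl(\phi_{jk}(0)\lambda_k(t)-\phi_{kj}(0)\lambda_j(t)\bigr)+O(x^3)\bigl(\lambda_j(t)+\lambda_k(t)\bigr).$$

Both exponents are nonpositive, so dominated convergence gives

$$\lim_{x\downarrow0}\frac{Q_{jk}(x,x)-Q_{kj}(x,x)}{x^2}=\phi_{jk}(0)c_j\mu_k(\mathcal E)-\phi_{kj}(0)c_k\mu_j(\mathcal E).$$

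Comparing the two models, for every $\mathcal E\in\mathcal F_t$,

$$\bigl[\phi_{jk}(0)c_j-\phi'_{jk}(0)c'_j\bigr]\mu_k(\mathcal E)=\bigl[\phi_{kj}(0)c_k-\phi'_{kj}(0)c'_k\bigr]\mu_j(\mathcal E). \tag{7}$$

At $f=0$, the measures $\mu_j,\mu_k$ have the nonproportional densities $m_j(t),m_k(t)$. Their values on some two events therefore form an invertible $2\times2$ matrix. By dominated convergence, the matrix remains invertible for $f=sf^0$ and small $s$. Both brackets in (7) must then vanish.

At $s=0$ this gives $\phi'_{jk}(0)=\phi_{jk}(0)>0$, so the rows agree by Theorem 1. For small $s>0$ it then gives (6).

**Passing downstream.** Suppose $i\ne j$, and let $R=\sum_{n\ge1}\phi^{*n}$, with matrix convolution. Differentiating (1) at $f=0$ gives $v[sf^0]=s(I-K)^{-1}f^0+O(s^2)$. Thus

$$-\log c_j=s\sum_l\int_t^TR_{lj}(u-t)f^0_l(u)\,du+O(s^2).$$

By (6), $R_{lj}=R'_{lj}$ almost everywhere on $(0,T-t)$ for every $l$.

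Theorem 1 says that one version of row $i$ is $\theta$ times the other. Since

$$R_{ij}=\phi_{ij}+\sum_l\phi_{il}*R_{lj},$$

and likewise for $R'$, we obtain $R_{ij}=\theta R_{ij}$ almost everywhere on $(0,T-t)$. But $R_{ij}$ dominates the convolution of the kernels along the chosen path. That convolution has positive integral on $(0,T-t)$ because $\tau_*<T-t$. Hence $\theta=1$. ∎

### A.4 A confounder that hides the scale: proof of Theorem 3

Until Section A.4.4 we assume that $S$ contains all $d$ types. Then $\phi(0)$ is diagonal with positive entries $a_k$. Let $\phi'_{k\cdot}=\theta_k\phi_{k\cdot}$, where $|\theta_k-1|\le\rho\le1/2$. All constants depend only on $\phi,d,T$.

#### A.4.1 The effect of rescaling

Fix $0\le f\le1$. Let $v,v'$ solve (1) for $\phi,\phi'$, so that both take values in $[0,1]$. Put

$$r_k=v_k-\theta_kv'_k,\qquad w=Kr=Kv-K'v',\qquad g_k=a_k\theta_kv_k'.$$

Equation (1) gives $|v-v'|\le|w|$, so $\|w\|_\infty=O(\rho)$ by Gronwall's inequality. It also gives $1-v=(1-v')e^{-w}$, that is,

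$$r_k=1-e^{-w_k}+v'_k(e^{-w_k}-\theta_k). \tag{8}$$

Differentiating $w=Kr$, we have almost everywhere

$$-\dot w_k(t)=a_kr_k(t)+\sum_j\int_t^T\dot\phi_{jk}(u-t)r_j(u)\,du.$$

This Volterra equation has a $C^1$ kernel and hence a $C^1$ resolvent. So there is a $C^1$ matrix function $J$, depending only on $\phi$, such that $(a_kr_k(t))_k=-\dot w(t)-\int_t^TJ(u-t)\dot w(u)\,du$. Integrating by parts and using $w(T)=0$,

$$a_kr_k=-\dot w_k+(Hw)_k,\qquad (Hw)(t)=J(0)w(t)+\int_t^T\dot J(u-t)w(u)\,du. \tag{9}$$

Since $a_kv_k=g_k+a_kr_k$, it follows that

$$e^{-\int_t^ua_kv_k}=e^{-\int_t^ug_k}\exp\Bigl(w_k(u)-w_k(t)-\int_t^u(Hw)_k\Bigr). \tag{10}$$

Now set $z_k=1-\theta_ke^{w_k}$. By (8) and (9), $\dot z_k=g_kz_k-q_k$, where

$$q_k=(1-z_k)(Hw)_k+a_k(z_k+\theta_k-1),\qquad w_k=\log(1-z_k)-\log\theta_k. \tag{11}$$

As $z_k(T)=1-\theta_k$, we obtain

$$z_k(t)=(1-\theta_k)e^{-\int_t^Tg_k}+\int_t^Te^{-\int_t^ug_k}q_k(u)\,du. \tag{12}$$

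In (11) and (12), $g$ enters only through Laplace transforms of rectangular pulses. This lets us lift the equations to measures on paths.

#### A.4.2 Signed measures on paths

Let $\mathcal X$ be the set of right-continuous step functions $[0,T)\to\{0,1,2,\dots\}^d$ with finitely many jumps, with the $\sigma$-field generated by evaluations. Let $\mathcal A$ be the space of signed measures on $\mathcal X$ with

$$\|X\|=\int(3/2)^{\|x\|_\infty}\,|X|(dx)<\infty,$$

where $|X|$ is the total variation measure. Under convolution, written as multiplication, $\mathcal A$ is a commutative Banach algebra with unit $1=\delta_0$. We write $\preceq$ for the order on measures, and note that $|XY|\preceq|X||Y|$.

Time-dependent elements of $\mathcal A$ are measurable kernels, integrated setwise. Their total variations are also kernels, because the $\sigma$-field is countably generated. For bounded $g\ge0$, the transform

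$$\widehat X(g)=\int e^{-\langle x,g\rangle}X(dx)$$

is a contractive algebra homomorphism and commutes with these integrals.

Let $D_k(t,u)$ be the point mass at the path equal to $\mathbf 1_{[t,u)}$ in coordinate $k$ and zero in the others. Its norm is at most $3/2$, and its transform is $e^{-\int_t^ug_k}$.

**Lemma 3.** *Let $\mathcal T$ be defined on kernels $X:[0,T)\to\mathcal A^n$ with $\|X\|_\infty\le1/2$. Suppose that $\|\mathcal T0\|_\infty\le L\varepsilon$ and*

$$\|\mathcal TX(t)-\mathcal TY(t)\|\le L(\varepsilon+\|X\|_\infty+\|Y\|_\infty)\|X(t)-Y(t)\|+L\int_t^T\|X(u)-Y(u)\|\,du.$$

*If $\varepsilon$ is small enough in terms of $L$ and $T$, then $\mathcal T$ is a contraction of the complete ball $\{X:\|X(t)\|\le2L\varepsilon e^{4L(T-t)}\text{ for all }t\}$.*

*Proof.* Use the norm $\sup_te^{-4L(T-t)}\|X(t)\|$. The integral contributes at most $1/4$ to the Lipschitz constant. For small $\varepsilon$, the ball lies in the domain of $\mathcal T$ and the first term also contributes at most $1/4$. The image of the ball then has norm at most $L\varepsilon+L\varepsilon$. ∎

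In (11) and (12), replace $e^{-\int_t^ug_k}$ by $D_k(t,u)$ and interpret $\log(1-z_k)$ as a power series. Lemma 3 with $\varepsilon=\rho$ gives an $\mathcal A$-valued solution $\mathbf z,\mathbf w$ of norm $O(\rho)$. It does not depend on $f$. Set $\mathbf w(T)=0$, and for $t<T$ and $t\le u\le T$ define

$$X_k(t,u)=\mathbf w_k(u)-\mathbf w_k(t)-\int_t^u(H\mathbf w)_k,\qquad F_k(t,u)=D_k(t,u)\,e^{X_k(t,u)}.$$

For small $\rho$ we have $\|F_k(t,u)\|\le2$.

Both $z$ and the transform of $\mathbf z$ at $g$ solve (11) and (12) with values in $[-1/2,1/2]$. They coincide by Gronwall's inequality. Equation (10) therefore says that, for every $0\le f\le1$,

$$\widehat{D_k(t,u)}\bigl((a_lv_l)_l\bigr)=\widehat{F_k(t,u)}\bigl((a_l\theta_lv'_l)_l\bigr). \tag{13}$$

We next bound the signed corrections. For $t<T$, put

$$W(t)=\sum_{n\ge1}\Bigl(\sum_k|\mathbf z_k(t)|\Bigr)^n,\qquad M(t)=W(t)+\int_t^TW(u)\,du,$$

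and put $W(T)=M(T)=0$. These are nonnegative measures of norm $O(\rho)$. They satisfy

$$|\mathbf w_k|\preceq2\rho+W,\qquad |(H\mathbf w)_k|\preceq O(1)(\rho+M),\qquad \int_t^TM\preceq(1+T)M(t).$$

Also $W=(1+W)\sum_k|\mathbf z_k|$ on $[0,T)$. Let $\sigma$ be Lebesgue measure plus a unit mass at $T$. The definition of $X_k$ and the lifted equations (11) and (12) now give a constant $C\ge1$ such that

$$|X_k(t,u)|\preceq C\bigl(\rho+M(t)+M(u)\bigr), \tag{14}$$

$$W(t)\preceq C\sum_k\int_{[t,T]}(1+W(t))\,D_k(t,u)\,(1+W(u))\,(\rho+M(u))\,\sigma(du). \tag{15}$$

#### A.4.3 A law that stays nonnegative

Let $G$ be either of the families $D$ and $F$. For a kernel $V:[0,T)\to\mathcal A$ with $\|V\|_\infty\le1/2$, put $V(T)=0$ and $U=(1-V)^{-1}$. Define

$$Y(t)=2C\sum_k\int_{[t,T]}U(t)\,G_k(t,u)\,U(u)\,(\varepsilon+V(u))\,\sigma(du),\qquad \mathcal T_GV(t)=Y(t)+\int_t^TY(u)\,du.$$

Here $\|G_k\|\le2$, $\|U\|\le2$, and $V\mapsto U$ is $4$-Lipschitz. The factor $U(t)$ multiplies an integral of norm $O(\varepsilon+\|V\|_\infty)$. All other dependence on $V$ is through Lebesgue integrals over later times. So Lemma 3 applies, with $L$ independent of $\theta$ and of $\varepsilon\le1$.

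Fix $\varepsilon\le1$ small enough for that lemma. Let $V_G$ be the fixed point and $U_G=(1-V_G)^{-1}$, and set

$$\nu_G=U_G(0)\prod_kG_k(0,T).$$

The iterates of $\mathcal T_D$ from zero are nonnegative. Hence $\nu_D$ is a nonzero nonnegative measure, and it does not depend on $\theta$.

We claim that $\nu_F$ is nonnegative as well. Choose $\eta\in(0,1]$ with $e^{3Cd\eta}\le3/2$. Then choose $\rho\le\eta\varepsilon$ small enough that $M/\eta$ lies in the ball of Lemma 3. Let $\mathcal C$ be the set of $V$ in that ball with $\eta V(t)\succeq M(t)$ for all $t$. It is closed and nonempty. We show that $\mathcal T_F$ preserves it.

Take $V\in\mathcal C$. Then $V\succeq0$, $U\succeq1+V\succeq1+W$, and $UV=U-1\preceq U$. Write $\Pi=U(t)U(u)$. By (14),

$$|X_k(t,u)|\,\Pi\preceq C\bigl(\rho+\eta V(t)+\eta V(u)\bigr)\Pi\preceq3C\eta\,\Pi. \tag{16}$$

Iterating gives $|X_k|^n\Pi\preceq(3C\eta)^n\Pi$, so $|e^{X_k}-1|\,\Pi\preceq\Pi/2$. Consequently

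$$\Pi F_k(t,u)\succeq\tfrac12\Pi D_k(t,u).$$

We also have $\eta(\varepsilon+V(u))\succeq\rho+M(u)$. Comparing the definition of $Y$ with (15) yields $\eta Y\succeq W$, and hence $\eta\mathcal T_FV\succeq M$. So $\mathcal C$ is invariant and contains the fixed point $V_F$.

Now apply (16) to $V_F$ with $t=0$ and $u=T$, and sum over $k$. This gives $|\sum_kX_k(0,T)|\,U_F(0)\preceq3Cd\eta\,U_F(0)$. The same exponential estimate then shows

$$\nu_F\succeq\tfrac12U_F(0)\prod_kD_k(0,T)\succeq0,$$

which proves the claim.

By (13) and induction, the iterates of $\mathcal T_D$ and $\mathcal T_F$ from zero have equal transforms at their respective arguments. Passing to the limit,

$$\widehat{\nu_D}\bigl((a_kv_k)_k\bigr)=\widehat{\nu_F}\bigl((a_k\theta_kv_k')_k\bigr)\qquad(0\le f\le1). \tag{17}$$

Taking $f=0$ shows that the two measures have equal mass. Normalize them, draw $x\sim\nu_D$ and $x'\sim\nu_F$, and set

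$$B_k=a_kx_k,\qquad B_k'=a_k\theta_kx_k'.$$

Both measures contain the factor $\prod_kD_k(0,T)$, so $x_k,x'_k\ge1$ everywhere. Finiteness of the norm in $\mathcal A$ gives the exponential moments. Finally, (17) reads $\mathbb Ee^{-\langle B,v\rangle}=\mathbb Ee^{-\langle B',v'\rangle}$, so the models are equivalent by (2).

#### A.4.4 Adding the remaining types

**Lemma 4.** *Suppose $S$ contains all parents of its members, and no member has an instantaneous parent other than itself. Any baseline on $S$ with uniformly bounded means can be extended, by constants $b_j>0$ for $j\notin S$, to a regular model with kernel $\phi$. Equivalent models on $S$ remain equivalent when extended by the same constants and the same rows outside $S$.*

*Proof.* The process $N_S$ is autonomous. Given $N_S$, the other types are independent of $B$. They form a Hawkes process whose baseline is $b$ plus the excitation from $N_S$. This proves the second assertion. It also shows that, for $k\in S$, the function of the history giving $m_k(t)$ does not depend on $b$. The null sets of the history do not depend on $b$ either, because all baselines are positive.

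Consider an instantaneous edge $k\to j$ with $k\ne j$, so that $j\notin S$. Fix a rational $t\in(0,T)$. Then $m_j(t)=b_j+\xi_j$, where $\xi_j$ is the excitation at $t$. The variable $\xi_j$ is zero on the empty history and positive with positive probability.

If $k\in S$, at most one value of $b_j$ makes $b_j+\xi_j$ proportional to $m_k(t)$. Indeed, two such values would make $m_k(t)$ constant, and then $\xi_j$ would be constant.

If $k\notin S$, the identity $b_j+\xi_j=\gamma(b_k+\xi_k)$ forces $b_j=\gamma b_k$ and $\xi_j=\gamma\xi_k$. This allows at most one value of $b_j/b_k$.

Over all such edges and rational times, only a Lebesgue-null set of vectors $b$ is excluded. Any other choice gives a regular model. ∎

Applying Lemma 4 to the models of Section A.4.3 completes the proof of Theorem 3. ∎
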